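# The Limits of Long-Range Order in Grid Cells with Irregular Inputs

Claude

*Autonomous unpublished manuscript*

How much crystalline order can a self-organized grid retain in a large environment? Does further learning help? We study these questions for the adaptation cost function of Stella and Treves, with smooth kernels and transfer function, in $d=2$ or $3$ dimensions. The unit has $N\ge L^d$ bounded weights, its inputs are placed at random in a box of side $L$, and its synapses carry independent Gaussian offsets of any fixed strength. We prove that, for every $\varepsilon>0$ and with overwhelming probability, all weight configurations obey one inequality. If the cost per unit volume lies $e$ above its minimum, no Bragg peak of the summed input has intensity above $L^\varepsilon (N/L^d)(e+L^{-2})^{(4-d)/2}$.

At the optimum the bound is $N/L^{4-\varepsilon}$, so an optimal summed input can be a crystal only with about $L^4$ inputs or more. The exponent $4-d$ cannot be improved in 2D. In 3D it is the value predicted by the variational theory of the Bragg glass, and we prove only the upper bound. The same proof improves the known decay exponents for random-field XY and Heisenberg magnets.

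What becomes of a grid when the environment grows? In the adaptation model [1, 2], firing fields arrange themselves so as to lower a cost that favors smooth maps and penalizes prolonged firing. Stella and Treves [1] identified FCC and HCP crystals as the candidate asymptotic states in three dimensions. Their simulations developed local order quickly but approached neither crystal. They singled out the dependence on volume as the critical issue, and left open whether the rougher maps seen in larger volumes signal a change of regime. Recordings have since found no global lattice in flying bats [3] or climbing rats [4].

The inputs in [1] are regularly arranged, a choice presented there as a convenience. Irregular inputs do produce grids in small environments [5]. In a large one they act like impurities in a crystal. Larkin [6] and Imry and Ma [7] argued that weak impurities destroy long-range order below four dimensions. The variational theory of the resulting "Bragg glass" predicts, for $2<d<4$ and without dislocations, that order decays with distance $\ell$ as $\ell^{-(4-d)}$ [8]. Under scaling assumptions, the inequality of Schwartz and Soffer [9] suggests that it can decay no more slowly.

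The rigorous results have been weaker. Aizenman and Wehr [10] proved the loss of order for lattice spins, without a rate. Dario, Harel and Peled [11] obtained power laws, but for the order present in an individual sample their exponents are far below $4-d$. Here we prove the bound with exponent $4-d$, both for the translational order of grids and for spins. Nothing is assumed about the ground state of the clean model or about dislocations, and the bound extends to states that are not optimal.

## I. MODEL

### A. The Network and Its Cost

**Inputs.** We measure lengths in units of the adaptation length, so the grid spacing is of order one. The environment is $\Gamma=[0,L]^d$, with $d\in\{2,3\}$. There are $N=nL^d$ inputs, with $n\ge1$ allowed to depend on $L$. Their centers $x_1,\dots,x_N$ are independent and uniform in $\Gamma$. The summed input and the firing rate at position $y$ are

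$$h(y)=\frac1n\sum_j W_j\,r(y-x_j),\qquad \Psi=\phi(h). \tag{1}$$

The weights range over a nonempty compact set $\mathcal W\subset[-1,1]^N$, fixed in advance. It can encode sign constraints and normalization.

**Cost function.** We use the kinetic and adaptation terms of [1], together with a local term that can hold multipliers for mean activity and sparsity:

$$H(W;x)=\int_\Gamma|\nabla\Psi|^2+\gamma\int_\Gamma\!\int_\Gamma\Psi(y)K(y-y')\Psi(y')\,dy\,dy'+\int_\Gamma U(\Psi). \tag{2}$$

The place field $r$ and the kernel $K$ are fixed Schwartz functions, such as the Gaussian and the difference of Gaussians in [1]. The functions $\phi$ and $U$ are smooth, and they and their derivatives grow at most polynomially.

**Synapses and walls.** The total cost is

$$E(W)=H(W;x)+B(W;x)-\frac\sigma n\sum_j g_jW_j . \tag{3}$$

The $g_j$ are standard Gaussians, independent of one another and of $x$, and $\sigma>0$ is fixed but arbitrarily small. Under gradient learning, the last term gives each synapse its own constant offset.

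The term $B$ is continuous in $W$ and measurable in $x$. It depends on $x$ only through the inputs within distance 1 of the walls, and is otherwise arbitrary. It can represent weight decay, or anchoring to the walls of any strength.

**Slow deformations.** Call $x$ *$D$-regular* if no unit ball contains more than $nD$ inputs. Let $v$ be a smooth divergence-free vector field supported in a cube of side $\ell\ge1$ inside $\Gamma$. Write $\Phi_t$ for its flow, applied to every input, and set $\lambda=\|\nabla v\|_\infty^2+\|v\|_\infty\|\nabla^2v\|_\infty$. Appendix A gives a constant $C_0$ such that, for all $D\ge1$, all $D$-regular $x$ and all $W$,

$$|H(W;x)|\le C_0D^{C_0}L^d,\qquad \frac{d^2}{dt^2}H(W;\Phi_tx)\Big|_{t=0}\le C_0D^{C_0}\lambda\,\ell^d. \tag{4}$$

This is the only property of Eq. 2 that we use. The results hold for every $H$ that is continuous in $W$, is $C^2$ in $x$, and satisfies Eq. 4.

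### B. Measures of Order and of Cost

**Bragg intensity.** Fix $k_0>0$. Cubes are always parallel to the axes. For a cube $Q\subset\Gamma$ of side $\ell$, define

$$I_Q(W)=\sup_{|k|\ge k_0}\Big|\ell^{-d}\int_Q h(y)\,\mathrm e^{\mathrm ik\cdot y}dy\Big|^2. \tag{5}$$

The supremum lets the spacing, orientation and phase of a putative grid be chosen after the map has been seen. A crystal has $I_\Gamma$ of order one.

**Excess cost.** Learning noise is described by an inverse temperature $\beta\in[1,\infty]$ and a fixed probability measure $\rho$ on $\mathcal W$. A distribution $\pi$ of weights has free energy

$$\mathcal F(\pi)=\langle E\rangle_\pi+\beta^{-1}\mathrm{KL}(\pi\|\rho),$$

where the last term is omitted for $\beta=\infty$. The equilibrium distribution $\mu$ minimizes $\mathcal F$. It is proportional to $\mathrm e^{-\beta E}\rho$ for finite $\beta$. For $\beta=\infty$ we take it concentrated on any measurably chosen minimizer of $E$. The excess cost per unit volume is

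$$e(\pi)=L^{-d}\big(\mathcal F(\pi)-\mathcal F(\mu)\big).$$

For $\beta=\infty$ and a single configuration, this is $e(W)=L^{-d}(E(W)-\min E)$.

**Probability.** We write $\mathbb P$ for the joint law of $x$, $g$ and a configuration drawn from $\mu$. An event holds *with overwhelming probability* if, for every $q$, it fails with probability at most $L^{-q}$ once $L\ge L_0$. The threshold $L_0$ may depend on $q,\varepsilon,\sigma,k_0,r$ and $C_0$. It does not depend on $n,\beta,\rho,\mathcal W$ or $B$.

## II. RESULTS

### A. Low cost excludes long-range order

**Theorem 1.** *In the model of Section I, fix $\varepsilon>0$. With overwhelming probability, every distribution $\pi$ on $\mathcal W$ satisfies*

$$\big\langle\sqrt{I_\Gamma}\big\rangle_\pi^2\le L^\varepsilon\,n\,\big(e(\pi)+L^{-2}\big)^{(4-d)/2}. \tag{6}$$

*In particular, with overwhelming probability, every minimizer of $E$ has $I_\Gamma\le N/L^{4-\varepsilon}$.*

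The distribution $\pi$ may depend on the disorder in any way. Eq. 6 therefore applies to the outcome of any learning rule, at any time.

**Can the optimum be FCC, HCP or a mixed stacking?** Suppose a pattern has Fourier amplitude $c$ on $\Gamma$ at some $|k|\ge k_0$. By the Cauchy–Schwarz inequality, its root-mean-square distance from $h$ is at least $c-\sqrt{I_\Gamma}$. The FCC and HCP forms of [1] have such peaks, with $c$ independent of $L$, once $k_0$ is small enough. So does every close-packed stacking of narrow identical fields, at the wave vector normal to the layers.

If $N\le L^{4-\delta}$ for some $\delta>0$, the optimal summed input thus stays away from all of these patterns, in every orientation. For it to be a 3D crystal, the number of inputs must grow essentially at least as the $4/3$ power of the volume.

### B. Decay of order with distance

**Theorem 2.** *In the model of Section I, fix $\varepsilon>0$ and draw $W$ from $\mu$. With overwhelming probability, every cube $Q\subset\Gamma$ of side $\ell\ge1$ satisfies*

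$$I_Q(W)\le L^\varepsilon\,n\,\ell^{-(4-d)}. \tag{7}$$

**Three dimensions.** Up to the factor $L^\varepsilon$, coherence cannot extend beyond the distance $n$, and from there on the intensity is at most $n/\ell$. These are the length predicted by Larkin's argument and the exponent of the variational Bragg glass theory [6, 8].

**Two dimensions.** The structure factor $L^2I_\Gamma$ is at most $nL^\varepsilon$. At fixed input density no peak can grow as a power of $L$, so quasi-Bragg peaks are excluded as well.

Here the exponent in Eq. 6 is optimal. Take $n=1$, $H=B=0$, $\beta=\infty$, $\mathcal W=[-1,1]^N$ and Gaussian $r$. Consider $W_j=\operatorname{sign}(g_j+t\cos k\cdot x_j)$ with $L^{-1}\ll t\le1$. Computing means and variances shows that, with probability tending to one, $e(W)$ is of order $t^2$ and $I_\Gamma(W)$ is at least of order $t^2$.

### C. Random-field magnets

The standard lattice model of this phenomenon has unit spins $S_y\in\mathbb R^\nu$, $\nu\ge2$, on the sites of $\mathbb Z^d\cap[0,L]^d$. Its energy is

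$$E(S)=-J\sum_{y\sim y'}S_y\cdot S_{y'}-\sum_y(\sigma g_y+\mathbf f)\cdot S_y .$$

The $g_y$ are independent standard Gaussian vectors, $\mathbf f$ is a uniform field, and $\rho$ is the uniform measure. A boundary condition fixes the spins outside the box. Let $\mathsf M$ be the equilibrium average of $|L^{-d}\sum_yS_y|$, for given disorder.

**Theorem 3.** *Fix $d\in\{2,3\}$, $\nu\ge2$, $J$, $\sigma>0$ and $\varepsilon>0$, and let $\beta\in[1,\infty]$. Each of the following holds with overwhelming probability.*

*(a) For $\mathbf f=0$ and a given nonrandom boundary condition, $\mathsf M\le L^{\varepsilon-(4-d)/2}$.*

*(b) Simultaneously for all boundary conditions and all $\mathbf f$,*

$$\mathsf M\le L^\varepsilon\big(L^{-(4-d)/4}+|\mathbf f|^{(4-d)/d}\big).$$

In [11] the exponent $(4-d)/2$ is obtained for the magnetization vector averaged over the disorder. That average does not detect order whose direction varies between samples. The bound there on the magnitude, which is uniform in the boundary condition, has exponents $1/6$ in 2D and $1/10$ in 3D. Up to $\varepsilon$, part (b) raises them to $1/2$ and $1/4$, and part (a) gives $1$ and $1/2$ for a fixed boundary condition.

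## III. DISCUSSION

Would an animal with unlimited time eventually form a crystalline grid? For the model considered here, with $N\le L^{4-\delta}$, it would not do so by reaching the minimum of the cost. The ceiling that Eq. 6 places on global order falls as learning lowers the cost. A 3D crystal may persist as a metastable state, but its excess cost per unit volume is then at least of order $n^{-2}L^{-\varepsilon}$. Anchoring to the walls does not change this.

The theorems leave room for the local order reported in [1, 3], and they say nothing about a common orientation of the layers. They also do not conflict with the simulations in [1], which used $12^3$ regularly placed inputs in a box about two grid spacings wide.

Several limits should be kept in mind. The statements are asymptotic and give no usable constants for present arenas. They concern the summed input, and hence the firing rate itself when $\phi$ is linear. They need the synaptic offsets as well as the random centers. They locate low-cost states and do not describe the dynamics that reaches them. Finally, we have not proved that crystals do form when $N\gg L^4$, or that the decay $1/\ell$ is attained in 3D.

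## IV. METHODS

Suppose that a cheap state has a strong peak in some cube. Cut the cube into blocks and slide each block by a different amount, carrying along its inputs, weights and offsets. The new disorder has the same law as the old. Lemma 1 shows that, for sufficiently many slides, the state remains cheap relative to the *new* optimum. A statistically small change of the offsets then makes the equilibrium state display the scrambled peak. By Lemma 2, no state can display many different scrambled peaks unless its blocks have strong peaks, which induction excludes.

Moving the disorder together with the state is an idea of Aizenman and Wehr [10], also used in [11]. Pairing opposite deformations is standard in Mermin–Wagner arguments [12]. Lemma 1 rests on Aleksandrov's estimate for convex functions [13], and Lemma 2 on the power-sum construction familiar from BCH codes. The new step is their combination in an induction over scales.

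### A. Two Deterministic Lemmas

**Lemma 1.** *Let $\Lambda\ge1$, and let $f$ be continuous on $[-3\Lambda,3\Lambda]^p$. Suppose that $\sup f-\inf f\le\Lambda^2$ and that $f(u)-|u|^2/2$ is concave. Put*

$$\Omega(u)=\{z:\ |z|\le1,\ f(u+z)+f(u-z)\ge2f(u)-1\}.$$

*Then $\int_{[-\Lambda,\Lambda]^p}|\Omega(u)|^{-1}du\le C_p\Lambda^p$.*

*Proof.* We use three classical facts. For a convex function $G$, the volume $\mathsf m(A)=|\partial G(A)|$ of the subgradient image defines a Borel measure [13]. A convex body $V\subset\mathbb R^p$ satisfies $|V-V|\le4^p|V|$ (Rogers–Shephard). If $V=-V$, its polar satisfies $|V||V^\circ|\ge4^p/(p!)^2$ (Mahler) [14].

Take $G(u)=|u|^2-f(u)$, so that $G(u)-|u|^2/2$ is convex. Fix $u\in[-\Lambda,\Lambda]^p$ and $y_0\in\partial G(u)$, and let

$$V=\{z:\ G(u+z)-G(u)-y_0\cdot z\le1/2\}.$$

The function in braces is at least $|z|^2/2$. Thus $V$ is a convex body inside the unit ball, with $0$ in its interior. Adding the inequalities for $z$ and $-z$ gives $V\cap(-V)\subset\Omega(u)$.

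For $y\in\frac12V^\circ$, the function $G(u+z)-G(u)-(y_0+y)\cdot z$ vanishes at $0$ and is nonnegative on $\partial V$. It therefore has an interior minimum, so $y_0+y\in\partial G(u+V)$. Writing $B_u$ for the closed unit ball around $u$, we obtain $\mathsf m(B_u)\ge2^{-p}|V^\circ|$.

The polar of $V\cap(-V)$ is the convex hull of $V^\circ\cup(-V^\circ)$, which lies in $V^\circ-V^\circ$. The two volume inequalities now give

$$|\Omega(u)|^{-1}\le C_p|V^\circ|\le C_p'\,\mathsf m(B_u).$$

The integral of $\mathsf m(B_u)$ over $u$ is at most $C_p\,\mathsf m([-2\Lambda,2\Lambda]^p)$. On that cube all subgradients have length at most $(\sup G-\inf G)/\Lambda\le C_p\Lambda$. Its measure is therefore at most $C_p\Lambda^p$. ∎

**Lemma 2.** *For integers $M>p\ge1$ there are $\omega_1,\dots,\omega_M\in\{0,\dots,2M\}^p$ such that, for all complex $c_i$,*

$$\frac1{(2\pi)^p}\int_{[-\pi,\pi]^p}\Big|\sum_ic_i\mathrm e^{-\mathrm i\omega_i\cdot z}\Big|^{2p}dz\le p!\Big(\sum_i|c_i|^2\Big)^p .$$

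*Proof.* Choose a prime $P\in(M,2M]$ and let $\omega_i=(i,i^2,\dots,i^p)\bmod P$. A sum $\omega_{i_1}+\dots+\omega_{i_p}$ determines the first $p$ power sums of the indices modulo $P$. By Newton's identities it determines the indices up to order.

In the $p$-th power of the trigonometric sum, each frequency therefore carries a single monomial in the $c_i$, times a multinomial coefficient of size at most $p!$. Parseval's identity and the multinomial theorem give the claim. ∎

### B. Order Within One Cube

For a closed set $\mathcal A\subset\mathcal W$, put

$$F(\mathcal A)=-\beta^{-1}\log\int_{\mathcal A}\mathrm e^{-\beta E}d\rho,\qquad \Delta(\mathcal A)=F(\mathcal A)-F(\mathcal W)\in[0,\infty].$$

For $\beta=\infty$, set $F(\mathcal A)=\min_{\mathcal A}E$. Since $\beta\ge1$,

$$\mu(\mathcal A)\le \mathrm e^{-\Delta(\mathcal A)},\qquad \Delta(\mathcal A_1\cup\dots\cup\mathcal A_j)\ge\min_i\Delta(\mathcal A_i)-\log j. \tag{8}$$

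For a half-open cube $Q$ of side $\ell$, define

$$A_Q(k)=\frac1n\sum_{x_j\in Q}W_j\mathrm e^{\mathrm ik\cdot x_j},\qquad A_Q^*=\max_{k_0\le|k|\le L}|A_Q(k)|,\qquad Y(\ell)=\sqrt n\,\ell^{(3d-4)/2}.$$

For $\ell\ge1$, both $Y(\ell)/\ell^{d/2}$ and $Y(\ell)/\ell^{d-1}$ are nondecreasing and at least 1.

Write $2Q$ and $3Q$ for the concentric open cubes of sides $2\ell$ and $3\ell$. Call $Q$ *interior* if $\ell\ge1$ and $3Q\subset[1,L-1]^d$. A term $B(W;x)$ is *blind to $Q$* if it does not change when inputs in $3Q$ are moved within $3Q$. The wall term of Section I is blind to every interior cube. In this subsection $B$ may be any term blind to the cube in question.

For each fixed $\alpha>0$, Chernoff's bound shows that $x$ is $L^\alpha$-regular with overwhelming probability.

**Proposition.** *Fix $\varepsilon>0$. Let $Q$ be an interior cube of side $\ell$, let $B$ be blind to $Q$, and let $t\ge1$. With overwhelming probability, uniformly in these choices,*

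$$\Delta\{A_Q^*\ge L^\varepsilon tY(\ell)\}>t\,\ell^{d-2}. \tag{9}$$

*Proof.* It suffices to prove this with $|A_Q(k)|$ in place of $A_Q^*$, uniformly in $k$. Indeed, $A_Q$ is Lipschitz in $k$ with constant $\sqrt d\,L^{d+1}$, so a net of polynomial size determines $A_Q^*$ to within 1. Apply the single-$k$ statement on the net, with $\varepsilon/3$ and $tL^{\varepsilon/3}$ in place of $\varepsilon$ and $t$, and use Eq. 8.

**The induction.** Fix $\alpha>0$ and set

$$m=\lceil L^\alpha\rceil,\qquad M=m^d,\qquad Z(\ell)=m^{C_0+17}Y(\ell).$$

We show by induction on $s\ge5$ that, for every $\eta>0$ and uniformly in $\ell\le m^s$,

$$\Delta\{|A_Q(k)|\ge L^\eta tZ(\ell)\}>t\,\ell^{d-2} \tag{10}$$

with overwhelming probability. At most $\lceil1/\alpha\rceil$ steps cover all cubes. Taking $\alpha$ and $\eta$ small then proves the proposition.

If $\ell\le m^5$ and $x$ is $m$-regular, then $|A_Q(k)|\le Cm^{16}<Z(\ell)$. The set in Eq. 10 is empty, which settles $s=5$.

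Now suppose $m^s<\ell\le m^{s+1}$. Fix $\eta>0$ and an integer $p$. In what follows, $L$ is large in terms of $\alpha,\eta$ and $p$. Divide $Q$ into $M$ cubes $Q_i$ of side $b=\ell/m\ge mM$, and write $A_i=A_{Q_i}(k)$. Each $Q_i$ is interior and $B$ is blind to it. The induction hypothesis, with $\eta/4$ and $t=L^{\eta/4}$, together with Eq. 8, shows that a configuration drawn from $\mu$ satisfies

$$\max_i|A_i|\le L^{\eta/2}Z(b) \tag{11}$$

with overwhelming probability.

Split the $Q_i$ into $3^d$ classes, so that the cubes $3Q_i$ within a class are disjoint. For a class $\mathcal C$, a number $\zeta\in\{\pm1,\pm\mathrm i\}$ and $z\in\mathbb R^p$, define

$$X_z(W;x)=\operatorname{Re}\Big(\zeta\sum_{i\in\mathcal C}\mathrm e^{-\mathrm i\omega_i\cdot z}A_i\Big),$$

with $\omega_i$ from Lemma 2. Put

$$a=L^\eta tZ(\ell)/54,\qquad R=m^{C_0+9}\ell^{d-2}.$$

The set in Eq. 10 is covered by the $4\cdot3^d$ sets $\mathcal A=\{W:X_0(W;x)\ge a\}$. If Eq. 10 fails, then by Eq. 8 one of them has $\Delta(\mathcal A)\le tR$. Since $p$ is arbitrary, it is enough to prove, for fixed $\mathcal C$ and $\zeta$, that

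$$\mathbb P\big(\Delta(\mathcal A)\le tR\big)\le C_pL^{-\eta p/4}. \tag{12}$$

**Sliding the blocks.** For $i\in\mathcal C$, choose a smooth divergence-free field $v_i$ that is compactly supported in $3Q_i$ and equals $k/|k|^2$ on $2Q_i$. Cutting off a linear stream function or vector potential gives such a field with $\|\nabla^jv_i\|_\infty\le Cb^{-j}$ for $j=0,1,2$.

For $u\in\mathbb R^p$, let $T_u$ be the time-one flow of $\sum_{i\in\mathcal C}(\omega_i\cdot u)v_i$. The supports are disjoint, so $T_{u+u'}=T_uT_{u'}$. The map $(x,g)\mapsto(T_ux,g)$ preserves the law of the disorder. For fixed $W$ it changes only the term $H$ in Eq. 3.

Take $\Lambda=L^2$, and let $\mathcal G$ be the event that $T_ux$ is $m$-regular for all $u\in[-3\Lambda,3\Lambda]^p$. Inputs move at speed at most $C_pM$ as $u$ varies. Chernoff's bound on a net of polynomial size therefore shows that $\mathcal G$ has overwhelming probability.

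Along any unit direction in $u$, the generating field has $\lambda\le C_pM^2/b^2\le C_pm^8/\ell^2$. On $\mathcal G$, Eq. 4 thus shows that $E(W;T_ux)-R|u|^2/2$ is concave on $[-3\Lambda,3\Lambda]^p$ for every $W$.

Write $F_u$ for the free energy with disorder $(T_ux,g)$, and keep $\mathcal A$ fixed as a set of weights. Minima preserve concavity, and by Hölder's inequality so do the integrals defining $F$. Hence $F_u(\mathcal W)-R|u|^2/2$ is concave, and so is $F_u(\mathcal A)-R|u|^2/2$ whenever it is finite.

By the first bound in Eq. 4, $f(u)=F_u(\mathcal W)/R$ has oscillation at most $\Lambda^2$. Lemma 1 therefore applies to $f$ on $\mathcal G$. The sets $\Omega(u)$ are defined for every realization of the disorder, and the law of $|\Omega(u)|$ does not depend on $u$. Averaging over $u\in[-\Lambda,\Lambda]^p$ gives, for every $\delta>0$,

$$\mathbb P(|\Omega(0)|<\delta)\le\mathbb P(\mathcal G^c)+C_p\delta. \tag{13}$$

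**The displaced states remain cheap.** Suppose that $\mathcal G$ holds, that $\Delta(\mathcal A)\le tR$, and that $z\in\Omega(0)$. Then

$$F_z(\mathcal A)+F_{-z}(\mathcal A)\le2F_0(\mathcal A)+R,\qquad F_z(\mathcal W)+F_{-z}(\mathcal W)\ge2F_0(\mathcal W)-R.$$

Subtracting, and using $F_{-z}(\mathcal A)\ge F_{-z}(\mathcal W)$, we find

$$F_z(\mathcal A)-F_z(\mathcal W)\le4tR. \tag{14}$$

The map $T_z$ translates $Q_i$ rigidly by $w_i=(\omega_i\cdot z)k/|k|^2$, because $|w_i|\le C_pM<b/2$. Consequently

$$A_{Q_i}(k;x)=\mathrm e^{-\mathrm i\omega_i\cdot z}A_{Q_i+w_i}(k;T_zx).$$

Replacing $Q_i+w_i$ by $Q_i$ changes the right side by at most $C_pmMb^{d-1}$. The sum of these errors is at most $C_pm^7\ell^{d-1}\le a/2$. Thus $\mathcal A\subset\{X_z(\,\cdot\,;T_zx)\ge a/2\}$. By Eq. 14, the disorder $(T_zx,g)$ belongs to the event

$$\mathcal E_z=\big\{x\text{ is }m\text{-regular and }\Delta\{X_z\ge a/2\}\le4tR\big\}.$$

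This holds for every $z\in\Omega(0)$. Markov's inequality, the invariance of the law and Eq. 13 now yield

$$\mathbb P\big(\Delta(\mathcal A)\le tR\big)\le2\mathbb P(\mathcal G^c)+C_p\delta+\frac1\delta\int_{|z|\le1}\mathbb P(\mathcal E_z)\,dz. \tag{15}$$

**Shifting the offsets.** Fix $z$ and an $m$-regular $x$. We can write $X_z=n^{-1}\sum_j\chi(x_j)W_j$, with $\chi$ real and $|\chi|\le1_Q$. Take $\tau=(Cnm\ell^d)^{-1/2}$, with $C$ large enough that $\tau^2\sum_j\chi(x_j)^2\le1$. Replacing each $g_j$ by $g_j+\tau\chi(x_j)$ changes $E$ into $E-\sigma\tau X_z$. The choice of $Y$ gives

$$\sigma\tau a/4\ge c\,t\,m^{C_0+16}\ell^{d-2}\ge4tR+1 .$$

On $\mathcal E_z$, the shifted cost therefore has $\Delta\{X_z\le a/4\}\ge1$. By Eq. 8, its equilibrium distribution gives $\{X_z>a/4\}$ probability at least $1/2$.

The density of the shifted Gaussian law with respect to the original one has second moment $\exp(\tau^2\sum_j\chi(x_j)^2)\le\mathrm e$. By the Cauchy–Schwarz and Markov inequalities,

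$$\mathbb P(\mathcal E_z)^2\le \mathrm e\,\mathbb P\big(\mu(X_z>a/4)\ge\tfrac12\big)\le2\mathrm e\,\mathbb P(X_z>a/4). \tag{16}$$

**One state cannot match many patterns.** On the event in Eq. 11,

$$\sum_i|A_i|^2\le ML^\eta Z(b)^2\le L^\eta Z(\ell)^2 .$$

By Lemma 2, the set of $z$ in the unit ball with $X_z>a/4$ then has volume at most $C_pL^{-\eta p}$. Hence

$$\int_{|z|\le1}\mathbb P(X_z>a/4)\,dz\le C_pL^{-\eta p}.$$

With Eq. 16, this bounds the integral in Eq. 15 by $C_pL^{-\eta p/2}$. Taking $\delta=L^{-\eta p/4}$ proves Eq. 12 and completes the induction. ∎

### C. From Cubes to the Whole Environment

**Covering a cube.** Let $Q_0\subset\Gamma$ have side $\ell_0\ge1$, and let $\ell\ge1$ be a power of 2. Consider the dyadic cubes $Q$ of side between 1 and $\ell$ for which $3Q$ is at distance at least 1 from the complement of $Q_0$. Let $\mathcal D_b$ consist of the maximal ones that have side $b$.

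These cubes are interior and disjoint. They cover $Q_0$ except for a boundary layer of bounded width. Those of side $b<\ell$ lie within distance $Cb$ of $\partial Q_0$, so

$$|\mathcal D_\ell|\le(\ell_0/\ell)^d,\qquad|\mathcal D_b|\le C(\ell_0/b)^{d-1}\quad(b<\ell). \tag{17}$$

Let $x$ be $L^\varepsilon$-regular, and put $\hat r(k)=\int r(y)\mathrm e^{\mathrm ik\cdot y}dy$. The rapid decay of $r$ gives

$$\int_{Q_0}h\,\mathrm e^{\mathrm ik\cdot y}dy=\hat r(k)A_{Q_0}(k)+O(L^\varepsilon\ell_0^{d-1}).$$

For $|k|>L$ the first term is absorbed in the second, since $|\hat r(k)|\le C/L$. Therefore, for every $W$,

$$\ell_0^d\sqrt{I_{Q_0}}\le C\sum_b\sum_{Q\in\mathcal D_b}A_Q^*+CL^\varepsilon\ell_0^{d-1}. \tag{18}$$

**Proof of Theorem 2.** Apply the proposition with $t=L^\varepsilon$ to the $O(L^d)$ interior dyadic cubes. By Eq. 8, with overwhelming probability each such cube of side $b$ has $A_Q^*\le L^{2\varepsilon}Y(b)$.

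Given $Q_0$, choose $\ell>\ell_0$ in the covering. Since $Y(b)/b^{d-1}$ is nondecreasing, Eqs. 17 and 18 give $\ell_0^d\sqrt{I_{Q_0}}\le CL^{2\varepsilon}Y(\ell_0)\log L$. As $\varepsilon$ is arbitrary, this is Eq. 7. ∎

For Theorem 1 we need to know that the costs of ordering different cubes add up.

**Lemma 3.** *Let $\mathcal D$ be a nonrandom family of interior dyadic cubes of side $b$. With overwhelming probability, every distribution $\pi$ satisfies*

$$\Big\langle\sum_{Q\in\mathcal D}A_Q^*\Big\rangle_\pi\le CL^\varepsilon Y(b)\Big(|\mathcal D|+b^{2-d}L^de(\pi)\Big).$$

*Proof.* After splitting $\mathcal D$ into $2^d$ classes, we may assume that $3Q$ meets no other cube of $\mathcal D$, for each $Q\in\mathcal D$. Put $Y'=L^\varepsilon Y(b)$ and $\theta=b^{d-2}/(4Y')$, and define

$$\widetilde E=E-\theta\sum_{Q\in\mathcal D}A_Q^*,\qquad E_Q=\widetilde E+\theta A_Q^* .$$

Tildes will mark quantities defined from $\widetilde E$.

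The cost $E_Q$ has the form of Eq. 3, with a term $B$ that is blind to $Q$. With overwhelming probability, Eq. 9 holds for every pair $(Q,E_Q)$ and all $t=1,2,4,\dots$. Only $O(\log L)$ values of $t$ matter, since $A_Q^*\le L^d$.

We have $\widetilde E\le E_Q$ everywhere, and $\widetilde E\ge E_Q-2\theta tY'$ where $A_Q^*\le2tY'$. Hence

$$\widetilde\Delta\{tY'\le A_Q^*\le2tY'\}\ge tb^{d-2}-2\theta tY'\ge t/2 .$$

Summing over $t$ and using Eq. 8 gives $\langle A_Q^*\rangle_{\tilde\mu}\le CY'$. Since $\tilde\mu$ minimizes $\widetilde{\mathcal F}$, every $\pi$ with $e(\pi)<\infty$ satisfies

$$\theta\Big\langle\sum_QA_Q^*\Big\rangle_\pi=\mathcal F(\pi)-\widetilde{\mathcal F}(\pi)\le\mathcal F(\pi)-\widetilde{\mathcal F}(\tilde\mu)\le\mathcal F(\pi)-\mathcal F(\mu)+C\theta Y'|\mathcal D| .$$

Divide by $\theta$. ∎

**Proof of Theorem 1.** Take $Q_0=\Gamma$. Apply Lemma 3 to the $O(\log^2L)$ families $\mathcal D_b$ that arise from all dyadic $\ell\in[1,L]$. Eqs. 17 and 18 give, simultaneously for all such $\ell$ and all $\pi$,

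$$\big\langle\sqrt{I_\Gamma}\big\rangle_\pi\le CL^\varepsilon(\log L)\,\sqrt n\,\ell^{-(4-d)/2}\big(1+e(\pi)\ell^2\big).$$

If $e(\pi)\le1$, choose $\ell$ within a factor 2 of $(e(\pi)+L^{-2})^{-1/2}$. Otherwise use $\sqrt{I_\Gamma}\le\sup|h|\le CL^\varepsilon$. As $\varepsilon$ is arbitrary, Eq. 6 follows. ∎

### D. Proof of Theorem 3

First take $\mathbf f=0$, with a free or a given boundary condition. Set $n=1$, $A_Q=\sum_{y\in Q}(S_y^1+\mathrm iS_y^2)$ and $A_Q^*=|A_Q|$. The term $H$ is the interaction inside the box. A term $B$ is now blind to $Q$ if it depends only on spins outside $3Q$. Regularity is automatic.

Only the slide in Section IV B needs replacing. Choose cutoffs $\varphi_i$ that equal 1 on $Q_i$, are supported in $3Q_i$, and have $|\nabla\varphi_i|\le C/b$. Let $T_u$ rotate both $g_y$ and $S_y$, in their first two coordinates, through the angle

$$\vartheta_u(y)=\sum_{i\in\mathcal C}(\omega_i\cdot u)\varphi_i(y).$$

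This is a group action. It preserves the law of $g$, the measure $\rho$, the random-field term and $B$.

Define $F_u(\mathcal A)$ as the free energy of $T_u\mathcal A$ with disorder $T_ug$. It equals the free energy of $\mathcal A$ with $H(S)$ replaced by $H(T_uS)$. We have $|H|\le CL^d$, and the second derivative of $H(T_uS)$ in a unit direction $w$ is at most

$$|J|\sum_{y\sim y'}\big(\vartheta_w(y)-\vartheta_w(y')\big)^2\le C_pM^2\ell^d/b^2\le R .$$

These bounds give Eqs. 13 and 14. The identity $X_z(T_zS)=X_0(S)$ gives Eq. 15. Since $X_z=\sum_y\chi_y\cdot S_y$ with $|\chi_y|\le1_Q(y)$, the Gaussian shift gives Eq. 16.

The proposition and Lemma 3 follow as before. Apply the covering argument to each pair of spin coordinates. This yields, with overwhelming probability and for all $\pi$,

$$\Big\langle\Big|L^{-d}\sum_yS_y\Big|\Big\rangle_\pi\le L^\varepsilon\big(e(\pi)+L^{-2}\big)^{(4-d)/4}. \tag{19}$$

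Taking $\pi=\mu$ proves (a).

For (b), use Eq. 19 with free boundary, and let $\mathsf M_0\le L^{\varepsilon-(4-d)/2}$ be the value of $\mathsf M$ for that system. Take $\pi$ to be the equilibrium distribution for any boundary condition and any $\mathbf f$. Testing its variational principle against $\mu$ gives

$$e(\pi)\le C/L+|\mathbf f|(\mathsf M+\mathsf M_0).$$

Thus either $\mathsf M\le\mathsf M_0$, or $\mathsf M\le CL^\varepsilon(L^{-1}+|\mathbf f|\mathsf M)^{(4-d)/4}$. Solving for $\mathsf M$ and decreasing $\varepsilon$ proves (b). ∎

## Appendix A: Response of the Cost Function to Slow Deformations

We verify Eq. 4 for the cost in Eq. 2. If $x$ is $D$-regular, then $|h|+|\nabla h|\le CD$, which gives the first bound.

The flow $\Phi_t$ maps $\Gamma$ onto itself and preserves volume. Substitute $y\mapsto\Phi_ty$ and $y'\mapsto\Phi_ty'$ in $H(W;\Phi_tx)$. Since $|\nabla\Psi|^2=\phi'(h)^2|\nabla h|^2$, the parameter $t$ then enters only through

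$$h_t(y)=\frac1n\sum_jW_j\,r(\Phi_ty-\Phi_tx_j),$$

through the same sum with $\nabla r$ in place of $r$, and through $K(\Phi_ty-\Phi_ty')$.

At $t=0$, the first two derivatives of $\Phi_ty-\Phi_ty'$ are the increments of $v$ and of $(v\cdot\nabla)v$ between $y'$ and $y$. They are bounded by $C\sqrt\lambda\,|y-y'|$ and $C\lambda|y-y'|$. Both vanish unless $y$ or $y'$ lies in the cube $Q$ supporting $v$. For any Schwartz function $\psi$ and $j=1,2$, it follows that

$$\big|\partial_t^j\psi(\Phi_ty-\Phi_ty')\big|_{t=0}\le C\lambda^{j/2}(1+|y-y'|)^{-d-1}\big(1+\operatorname{dist}(y,Q)\big)^{-d-1}.$$

Summing over the inputs, the $j$-th derivatives of $h_t(y)$ and of its counterpart with $\nabla r$ are at most $CD\lambda^{j/2}(1+\operatorname{dist}(y,Q))^{-d-1}$.

Every term in the second derivative of $H$ contains either one second derivative or two first derivatives of these quantities. Its other factors are bounded by a fixed power of $D$, and in the adaptation term the integration over $y'$ converges uniformly. Since $\int(1+\operatorname{dist}(y,Q))^{-d-1}dy\le C\ell^d$, the second bound in Eq. 4 follows. ∎

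## References

[1] F. Stella and A. Treves, *The self-organization of grid cells in 3D*, arXiv preprint (2014); eLife 4, e05913 (2015).

[2] E. Kropff and A. Treves, Hippocampus 18, 1256 (2008).

[3] G. Ginosar et al., Nature 596, 404 (2021).

[4] R. M. Grieves et al., Nature Neuroscience 24, 1567 (2021).

[5] T. D'Albis and R. Kempter, PLoS Computational Biology 13, e1005782 (2017).

[6] A. I. Larkin, Soviet Physics JETP 31, 784 (1970).

[7] Y. Imry and S.-k. Ma, Physical Review Letters 35, 1399 (1975).

[8] T. Giamarchi and P. Le Doussal, Physical Review B 52, 1242 (1995), arXiv:cond-mat/9501087. See also T. Nattermann, Physical Review Letters 64, 2454 (1990), and S. E. Korshunov, Physical Review B 48, 3969 (1993).

[9] M. Schwartz and A. Soffer, Physical Review Letters 55, 2499 (1985).

[10] M. Aizenman and J. Wehr, Communications in Mathematical Physics 130, 489 (1990).

[11] P. Dario, M. Harel and R. Peled, *Quantitative disorder effects in low-dimensional spin systems*, arXiv:2101.01711, Theorem 3.

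[12] J. Fröhlich and C.-E. Pfister, Communications in Mathematical Physics 81, 277 (1981).

[13] C. E. Gutiérrez, *The Monge–Ampère Equation* (Birkhäuser, 2001), Chapter 1.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. (Cambridge University Press, 2014), Chapter 10.
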